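# The exact price of position-free importance functions for coherent systems of independent Markov components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chennetier, Chraibi, Dutfoy and Garnier estimate the failure probability $P$ of a piecewise deterministic Markov process with importance functions that depend only on the status of the components. We determine how good such functions can be, whatever their form. Consider coherent systems of independent components with constant failure and repair rates, no grace period, and total failure intensity at most $P^{-o(1)}$ over the mission. Each admits a position-free importance function with relative variance at most $P^{-(6-4\sqrt2)-o(1)}$. On an explicit sequence of systems, no time-homogeneous change of the jump rates has a smaller exponent. In the same class, the worst-case sample size for consistency is $P^{-1/4+o(1)}$, even with adaptation. With a grace period, the worst-case variance exponent is $1$, that of crude Monte Carlo.

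## 1. Introduction

A piecewise deterministic Markov process (PDMP) describes an industrial system by a mode, which records the status of the components, and a position, which records the physical variables and the elapsed time. The zero-variance importance distribution for the failure probability is determined by the committor function, which depends on both [5]. Chennetier et al. [4] replace it by an importance function (IF) of the mode alone. They build three families of IFs from broken components, minimal path sets and minimal cut sets, and tune them by cross-entropy. One can try to improve their method with richer families or better optimizers. We ask where such improvements must stop if the position remains unused.

Classical guarantees for highly reliable systems fix the system and send its failure rates to zero [9, 10, 11]. They are not uniform in the number of components. On the negative side, Glasserman and Wang [8] showed that a change of measure suited to one route to a rare event can fail because of a second route. Bassamboo, Juneja and Zeevi [2] proved that state-independent samplers are inefficient for heavy-tailed sums. Closest to our question, Dupuis, Spiliopoulos and Zhou [7] showed that a time-independent scheme for finite-time exit of a diffusion degrades with the horizon, and repaired it by using time. Time-sensitive IFs have also been introduced for splitting [6]. We know of no earlier result that gives the worst-case performance of the best function of the mode.

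**Contribution.** For independent components with constant rates and no grace period, we find the exact worst-case exponent of every moment of order $\alpha>1$ of the estimator, provided that the total failure intensity is at most $P^{-o(1)}$. It is governed by
$$c_\alpha=\frac{\alpha}{(1+\sqrt\alpha)^2},\qquad c_2=6-4\sqrt2\approx0.343,\qquad \lim_{\alpha\downarrow1}c_\alpha=\frac14 .$$
The upper bound holds for every coherent structure and all repair rates. The lower bound holds for all time-homogeneous changes of the rates, including those that come from no IF. Since variance can overstate the required sample size [1], we also find the exact exponent for convergence in probability. Finally, we show that a grace period destroys the variance guarantee.

**Structure.** The rest of this section fixes the model. Section 2 constructs an IF and states its guarantee. Section 3 gives the matching lower bounds, and Section 4 treats grace periods. Section 5 discusses the scope of the results. The proofs are in the appendix.

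### 1.1. Coherent systems as piecewise deterministic Markov processes

Time is scaled so that the mission is $[0,1]$. The mode $B_t\subset\{1,\dots,d\}$ is the set of broken components, and $\mathbb M_D$ is the set of modes in which the system is down.

**Hypothesis 1.1** (Assumptions on the system).

1. The components are independent and $B_0=\emptyset$. Component $i$ fails at a constant rate $\lambda_i>0$ and is repaired at a constant rate $\mu_i\ge0$.
2. The system is coherent: $\mathbb M_D$ is nonempty, closed under taking supersets, and does not contain $\emptyset$.

**System failure.** Without a grace period, the failure time $\tau$ is the first entrance time in $\mathbb M_D$, and the position reduces to the elapsed time. With a *local* grace period $x$, failure occurs when one stay in $\mathbb M_D$ has lasted $x$. With a *global* grace period $x$, it occurs when the total time spent there reaches $x$. Both kinds are used in [4].

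**Objective.** Let $\pi_0$ be the law of $(B_t)_{t\ge0}$, and put
$$P=\pi_0(\tau\le1),\qquad L=\log(1/P),\qquad \nu=\sum_i\lambda_i .$$
The total failure intensity $\nu$ bounds the mean number of component failures in a mission.

### 1.2. Importance sampling without the position

**Position-free distributions.** We call $q$ *position-free* if it is the law of a time-homogeneous Markov chain on the modes, started at $\emptyset$, with the same possible transitions as $\pi_0$ and arbitrary positive rates.

A *position-free IF* is any positive function $U$ of the mode. It defines the position-free distribution $q_U$ in which the rate from $B$ to $B'$ is multiplied by $U(B')/U(B)$. The three families of [4] are of this form. If $\mathcal A$ is the nominal generator, then on trajectories stopped at $\tau$,
$$\frac{d\pi_0}{dq_U}=\frac{U(\emptyset)}{U(B_\tau)}\exp\int_0^\tau\frac{\mathcal AU}{U}(B_t)\,dt. \tag{1.1}$$
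Here $\mathcal AU/U$ is the total jump rate under $q_U$ minus the nominal one.

**Performance.** One trajectory drawn from $q$ gives the unbiased estimator $Y=\mathbf 1_{\tau\le1}\,d\pi_0/dq$. We study
$$R_\alpha(q)=\mathbb E_q[(Y/P)^\alpha].$$
The relative variance is $R_2-1$. Crude Monte Carlo has $R_\alpha=P^{-(\alpha-1)}$.

Likelihood ratios are always stopped at $\tau$. Continuing them to the end of the mission can only increase $R_\alpha$, by Jensen's inequality, so our lower bounds on $R_\alpha$ cover that convention too.

## 2. A position-free approximation of the committor function

In this section there is no grace period.

### 2.1. Construction

**The mode as a clock.** Component $i$ is broken at time $t$ with probability
$$p_i(t)=\frac{\lambda_i}{\lambda_i+\mu_i}\left(1-e^{-(\lambda_i+\mu_i)t}\right).$$
The mode therefore carries some information about the time. At the end of the mission, its Fisher information is
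$$J=\sum_iI_i(1),\qquad I_i(t)=\frac{p_i'(t)^2}{p_i(t)(1-p_i(t))}.$$
Let $\kappa>1$ solve $J(\kappa\log\kappa-\kappa+1)=L$.

**Discounted committor.** For $\alpha>1$ and $r\in[1,\kappa]$, we replace the deadline by the discount rate $s=(r-1)J+1$. For $B\in\mathbb M_D$ put
$$a_B=\mathbb E_{\pi_0}[e^{-s\tau};\,B_\tau=B],\qquad b_B=\mathbb E_{\pi_0}[e^{(\alpha-1)s\tau};\,\tau\le1,\ B_\tau=B].$$
These two numbers vanish together. Define $U=U_{\alpha,r}$ on $\mathbb M_D$ by $U(B)=(b_B/a_B)^{1/\alpha}$, with $0/0=1$. Elsewhere set
$$U(B)=\mathbb E[e^{-s\tau}U(B_\tau)\mid B_0=B],$$
under the nominal rates.

### 2.2. Performance guarantee

Let
$$G(r)=\int_1^r(1-u^{-\alpha})\,du,\qquad K(r)=\int_r^\kappa\frac{\kappa-u}{u}\,du,$$
so that $JK(1)=L$. The term $G$ will measure the cost of hurrying trajectories that would have failed in time anyway. The term $K$ will measure the cost of trajectories that fail too late.

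**Theorem 2.1** (Upper bound). *Assume Hypothesis 1.1 and no grace period. Let $\alpha>1$ and $n=\lceil8\nu+L+2\rceil$. For every $r\in[1,\kappa]$, the IF $U=U_{\alpha,r}$ satisfies*
$$R_\alpha(q_U)\le(22n^4)^\alpha\exp\big[(\alpha-1)J\max\{G(r),K(r)\}\big]. \tag{2.1}$$
*For $r=1+(\kappa-1)/(1+\sqrt\alpha)$ this gives*
$$R_\alpha(q_U)\le(22n^4)^\alpha\,P^{-(\alpha-1)c_\alpha}. \tag{2.2}$$

The bound (2.2) depends on the system only through $P$ and $\nu$.

**Corollary 2.2.** *Consider a sequence of systems as in Theorem 2.1 with $P\to0$.*

1. *If $\log(1+\nu)=o(L)$, there are position-free IFs with $R_2\le P^{-(6-4\sqrt2)-o(1)}$.*
2. *Under the same condition, for each $\eta>0$ there are position-free IFs for which the mean $\widehat P_N$ of $N\ge P^{-1/4-\eta}$ independent copies of $Y$ satisfies $\widehat P_N/P\to1$ in probability.*
3. *If $\nu=o(L)$, there are position-free IFs with $R_2=P^{-o(1)}$.*

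The first claim is (2.2) with $\alpha=2$.

For the second, choose $\alpha\in(1,2]$ with $c_\alpha<1/4+\eta$. The von Bahr–Esseen inequality [12] states that $\mathbb E|\sum X_i|^\alpha\le2\sum\mathbb E|X_i|^\alpha$ for independent centered variables. It gives $\mathbb E|\widehat P_N/P-1|^\alpha\le4N^{1-\alpha}R_\alpha\to0$.

For the third, $J\le\nu$ by (A.1) below, so $\kappa\to\infty$. Take $r=\kappa$ in (2.1). Then $K(r)=0$ and $JG(r)\le J\kappa=o(L)$.

## 3. Matching lower bounds

**Test case: a voting block in series with one component.** For an integer $m$, let $k=m+\lceil m^{5/6}\rceil$. The system $\mathcal S_m$ has two parts in series, with no repairs and no grace period.

- A block has $k^2$ components, each with failure rate $m/k^2$. It fails when $k$ of them are broken. Let $\varepsilon$ be the probability that it fails by time $1$.
- A single component, numbered $0$, has failure rate $\varepsilon$.

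As $m\to\infty$ we have $L\sim m^{2/3}/2$. There are thus $O(L^3)$ components, and $\nu=O(L^{3/2})$.

**Theorem 3.1** (Optimality of the exponent). *For each fixed $\alpha>1$, the systems $\mathcal S_m$ satisfy*
$$\inf_qR_\alpha(q)=P^{-(\alpha-1)c_\alpha+o(1)},$$
*where the infimum is over all position-free distributions.*

The next statement includes the adaptive estimator with recycling of [4], for any family of position-free IFs and any update rule.

**Theorem 3.2** (Sample size). *Fix $\eta\in(0,1/4)$. On $\mathcal S_m$, draw a deterministic number $N\le P^{-1/4+\eta}$ of trajectories, each from a position-free distribution chosen in light of the previous ones. Let $\widehat P_N$ be the mean of their estimators $Y$. Then*
$$\liminf_{m\to\infty}\mathbb P\big(\widehat P_N\le(1-\eta/12)P\big)\ge\eta/12 .$$

The committor function of $\mathcal S_m$ has a closed form in terms of a binomial tail, and it gives zero variance [5]. The whole loss is due to discarding the elapsed time.

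**Remark (heuristic origin of the constant).** Either the block fails because its components break too quickly, by $z=\sqrt{2L}$ standard deviations, or component $0$ fails while the block behaves normally. Both scenarios visit the same modes. The sampler must therefore accelerate the block by the same amount in both, say $a$ standard deviations. On the scale of $(\alpha-1)^{-1}\log R_\alpha$, it loses $(z-a)^2/2$ in the first scenario and $\alpha a^2/2$ in the second. These are equal when $a=z/(1+\sqrt\alpha)$, with common value $c_\alpha L$.

**Remark (the condition $\nu=o(L)$).** Taking $k=\lceil\gamma m\rceil$ with $\gamma>1$ fixed, we can make $\nu/L$ converge to any positive number. Appendix A.2 shows that then $\inf_qR_2(q)\ge P^{-c}$ for some $c>0$ and all large $m$. The condition in Corollary 2.2(3) is therefore sharp.

## 4. Systems with a grace period

**Theorem 4.1.** *There are a constant $c>0$ and two sequences of systems satisfying Hypothesis 1.1, with $P\to0$, as follows.*

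1. *The first has one component, a local grace period and no global one, and $\nu=O(L^2)$. Every position-free distribution has $R_2(q)\ge c/(PL^3)$.*
2. *The second has two components in series, a grace period $1/2$ of either kind, and $\nu\to0$. Every position-free IF has $R_2(q_U)\ge c/(PL^5)$.*

In both cases the variance reduction over crude Monte Carlo is at most polylogarithmic in $1/P$. In the first system, one outage among many must be long, and the sampler cannot single it out. This is the mechanism of [2]. In the second, a rare outage uses almost all the grace period and a common one completes it. By (1.1), the gain from forcing the rare outage is lost when that component is repaired.

## 5. Conclusion

Under Hypothesis 1.1, the worst-case relative second moment of the best position-free IF is $P^{-c+o(1)}$, with the following values of $c$.

| | $\nu=o(L)$ | $\log(1+\nu)=o(L)$ |
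|---|---|---|
| No grace period | $0$ | $6-4\sqrt2$ |
| Grace period allowed | $1$ | $1$ |

The upper left entry supports the choice made in [4] when component failures are few and there is no grace period, whatever the dimension. The other entries are limits that no enrichment of the families can overcome.

**Scope.** Theorem 2.1 is an existence result. Its IF is defined through $P$ and expectations on the full mode space, and its prefactor is large. We do not claim that this IF is cheap to compute or that it belongs to one of the families of [4]. The lower bounds are asymptotic worst cases and do not conflict with the experiments of [4].

**Dependent components.** The upper bound uses the product form of the law of $B_t$. It does not cover standby components or temperature-dependent rates, both of which occur in the spent fuel pool model of [4]. We leave open which kinds of dependence preserve an exponent below $1$.

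## Appendix A

### A.1. Proof of Theorem 2.1

Put $\theta=1/\alpha$ and $\beta=\alpha-1$, so that $\theta\beta=1-\theta$. Let $\rho_t$ be the law of $B_t$ for the unstopped nominal chain. It is a product measure with marginals $p_i(t)$.

For one component we drop the index and write $\sigma=\lambda+\mu$ and $\bar p=1-p$. Then $p'=\lambda e^{-\sigma t}=\lambda\bar p-\mu p$, so $p$ is increasing and concave. The two functions
$$\frac{tp'}{p}=\frac{\sigma t}{e^{\sigma t}-1}\le1,\qquad \frac{p'}{\bar p}=\lambda-\frac{\mu p}{\bar p}\le\lambda \tag{A.1}$$
are positive and nonincreasing. Their product is $tI(t)$. Hence $tI(t)$ is nonincreasing and $J\le\nu$.

If $\kappa\ge e^2$ then $J\kappa\le L$. Therefore $s\le\max(e^2\nu,L)+1\le n$.

The first two lemmas compare the system with a Poisson process of intensity $J$, before and after the deadline.

**Lemma A.1.** *For $0<t'\le t\le1$ and $r\ge1$,*
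$$A(t,t'):=\sum_B\rho_t(B)^\theta\rho_{t'}(B)^{1-\theta}\le\exp\big((1-\theta)J\,[G(r)-(r-1)(t-t')]\big).$$

*Proof.* The sum $A(v,u)$ is the product over the components of
$$a(v,u)=p(v)^\theta p(u)^{1-\theta}+\bar p(v)^\theta\bar p(u)^{1-\theta}\le1 .$$
Both $F=\log a$ and $F_*(v,u)=v^\theta u^{1-\theta}-\theta v-(1-\theta)u$ vanish on the diagonal together with their gradients. Hence
$$-F(t,t')=\iint_{t'\le u\le v\le t}\partial_u\partial_vF\,du\,dv,$$
and likewise for $F_*$. With $H(t)=t/(p(t)\bar p(t))$, differentiation gives
$$\partial_u\partial_vF=\frac{p'(u)p'(v)H(u)^\theta H(v)^{1-\theta}}{a(v,u)^2}\,\partial_u\partial_vF_*,\qquad \partial_u\partial_vF_*=\theta(1-\theta)u^{-\theta}v^{\theta-1}.$$

By (A.1) and the inequality $y/(e^y-1)\ge1-y/2$, we have $(\log H)'\le3\sigma/2$. For $u\le v\le1$, both $H(u)$ and $H(v)$ are thus at least $H(1)e^{-3\sigma(1-u)/2}$. Since $p'(u)=p'(1)e^{\sigma(1-u)}$ and $p'(1)^2H(1)=I(1)$,
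$$\partial_u\partial_vF\ge I(1)\,e^{\sigma[(1+u)/2-v]}\,\partial_u\partial_vF_* .$$

Fix $u$. The probability density on $[u,t]$ proportional to $v^{\theta-1}$ is decreasing, so its mean is at most $(1+u)/2$. By Jensen's inequality, the exponential factor averages to at least $1$. Thus $-F\ge-I(1)F_*$ at $(t,t')$. Summing over the components gives $\log A\le JF_*$.

Finally, the weighted arithmetic–geometric mean inequality gives $t^\theta t'^{\,1-\theta}\le\theta tr^{-\beta}+(1-\theta)rt'$. Since $G(r)=r-1-(1-r^{-\beta})/\beta\ge0$, this reads
$$F_*(t,t')\le(1-\theta)[tG(r)-(r-1)(t-t')],$$
and $t\le1$ finishes the proof. ∎

**Lemma A.2.** *Let $f\not\equiv0$ be a function of the mode with values in $[0,1]$ and $\rho_1(f)\le P$. For $t\ge1$ and $r\in[1,\kappa]$,*
$$\rho_t(f)\le P\exp\big(J\,[K(r)+(r-1)(t-1)]\big).$$

*Proof.* We use a variant of Herbst's argument [3]. Let $\ell(t)=-\log\rho_t(f)\ge0$ and $X(B)=t\,\partial_t\log\rho_t(B)$.

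Under $\rho_t$, the variable $X$ is a sum of independent centered terms. Each is at most $1$ by (A.1), and the total variance is $t^2\sum_iI_i(t)\le Jt$. For such a sum, Bennett's inequality [3, Theorem 2.9] states that
$$\log\rho_t(e^{\xi X})\le Jt(e^\xi-1-\xi),\qquad \xi>0 .$$
The probability measure $e^{\ell}f\rho_t$ is at most $e^\ell\rho_t$, and it gives $X$ the mean $-t\ell'$. Jensen's inequality yields
$$-\xi t\,\ell'\le\ell+Jt(e^\xi-1-\xi).$$

On $[1,\kappa)$ take $\xi=\log(\kappa/t)$. The function $\ell_*(t)=J(\kappa\log(\kappa/t)-\kappa+t)$ satisfies this relation with equality. Subtracting gives $((\ell-\ell_*)/\xi)'\ge0$. As $\ell(1)\ge L=\ell_*(1)$, we have $\ell\ge\ell_*$ on $[1,\kappa]$. Beyond $\kappa$ we use $\ell\ge0=\ell_*(\kappa)$.

It follows that $\ell(t)+(r-1)J(t-1)$ is at least the minimum of $\ell_*(t)+(r-1)J(t-1)$ on $[1,\kappa]$. This minimum is attained at $t=\kappa/r$ and equals $L-JK(r)$. ∎

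We now pass from the marginals $\rho_t$ to the first entrance in $\mathbb M_D$. Define
$$\varphi(B)=\sum_i\lambda_i\mathbf 1_{B\cup\{i\}\in\mathbb M_D},\qquad g(B)=\mathbf 1_{B\in\mathbb M_D}\sum_{i\in B}\frac{\lambda_i}{p_i(1)}.$$
By coherence, $g$ is increasing, and $\mathbb M_D$ can only be entered through a component failure. In particular the density of $\tau$ is at most $\rho_t(\varphi)$.

**Lemma A.3.** *We have $\rho_1(g)=\rho_1(\varphi)\le n^2P$. Moreover, for $1\le j\le n$,*
$$f_j(B):=\pi_0\big(\tfrac{j-1}n<\tau\le\tfrac jn,\ B_\tau=B\big)\le e\,g(B)\,\rho_{j/n}(B).$$

*Proof.* The equality follows from independence. Realize component $i$ with two Poisson clocks, of rates $\lambda_i$ and $\mu_i$, which set it to broken and to working whatever its current status.

Count the rings of failure clocks in $[0,1]$ just after which the mode is in $\mathbb M_D$. The mean count is $\int_0^1\rho_t(\varphi)\,dt$. The count is zero unless $\tau\le1$, so the strong Markov property bounds its mean by $(1+\nu)P$.

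For $t\le1$ we have $p_i(t)\ge tp_i(1)$ and $\bar p_i(t)\ge\bar p_i(1)$, so $\rho_t(B)\ge t^{|B|}\rho_1(B)$. Therefore
$$\sum_B\frac{\varphi(B)\rho_1(B)}{1+|B|}\le(1+\nu)P .$$
Also $\rho_1(e^{|B|})\le e^{(e-1)\nu}$, whence $\rho_1(|B|>2\nu+L)\le P$. Since $\varphi\le\nu$,
$$\rho_1(\varphi)\le(1+2\nu+L)(1+\nu)P+\nu P\le n^2P .$$

For the last claim let $B\in\mathbb M_D$. The density of $(\tau,B_\tau)$ at $(t,B)$ is at most $\sum_{i\in B}\lambda_i\rho_t(B\setminus\{i\})$. On the $j$th interval, (A.1) gives $\rho_t\le e^{\nu/n}\rho_{j/n}\le e\rho_{j/n}$. Furthermore
$$\rho_{j/n}(B\setminus\{i\})\le\frac{\rho_{j/n}(B)}{p_i(j/n)}\le\frac{n\,\rho_{j/n}(B)}{p_i(1)}.$$
Integrating over the interval proves the claim. ∎

**Proof of (2.1).** Outside $\mathbb M_D$ we have $\mathcal AU=sU$. By (1.1),
$$\mathbb E_{q_U}Y^\alpha=U(\emptyset)^\beta\sum_Bb_BU(B)^{-\beta}=S^\alpha,\qquad S:=\sum_Ba_B^{1-\theta}b_B^\theta=U(\emptyset).$$
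Split $a_B=a_B'+a_B''$ according to whether $\tau\le1$ or $\tau>1$. By subadditivity of $y\mapsto y^{1-\theta}$, we have $S\le S'+S''$, where $S'$ and $S''$ are the corresponding sums.

Lemma A.3 allows us to apply Lemma A.2 to $\varphi/n^2$. This gives
$$\sum_Ba_B''\le\int_1^\infty e^{-st}\rho_t(\varphi)\,dt\le e^{-s}n^2Pe^{JK(r)} .$$
Since $\sum_Bb_B\le e^{\beta s}P$, Hölder's inequality yields $S''\le n^2Pe^{(1-\theta)JK(r)}$.

Next, $a_B'\le\sum_je^{1-sj/n}f_j(B)$ because $s\le n$, and $b_B\le\sum_ie^{\beta si/n}f_i(B)$. Subadditivity and Lemma A.3 give
$$S'\le e^2\sum_{i,j=1}^ne^{(1-\theta)s(i-j)/n}\sum_Bg(B)\,\rho_{i/n}(B)^\theta\rho_{j/n}(B)^{1-\theta}.$$
The normalized geometric mean of $\rho_{i/n}$ and $\rho_{j/n}$ is a product measure. Its marginals lie between theirs, so it is stochastically dominated by $\rho_1$. As $g$ is increasing, the inner sum is at most $A(i/n,j/n)\,n^2P$.

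Finally,
$$e^{(1-\theta)s(i-j)/n}A(i/n,j/n)\le e^{1+(1-\theta)JG(r)},$$
by Lemma A.1 when $j\le i$, and by $A\le1$ otherwise. Thus $S'\le e^3n^4Pe^{(1-\theta)JG(r)}$. Since $e^3+1<22$, (2.1) follows.

**Proof of (2.2).** Let $w=1/(1+\sqrt\alpha)$. Then $r=1+w(\kappa-1)$ and $c_\alpha=(1-w)^2=\alpha w^2$.

In $K(r)$ substitute $u=\kappa-(1-w)(\kappa-v)$, with $v\in[1,\kappa]$. Since $u\ge v$, we get $K(r)\le(1-w)^2K(1)$.

In $G(r)$ substitute $u=1+w(v-1)$. As $(\alpha+1)w\ge1$, Bernoulli's inequality gives $u^{\alpha+1}\ge v$. Hence $\frac d{dv}(1-u^{-\alpha})\le\alpha w/v$, and
$$G(r)\le\alpha w^2\int_1^\kappa\log v\,dv=\alpha w^2K(1).$$
Both $JG(r)$ and $JK(r)$ are therefore at most $c_\alpha L$. ∎

### A.2. Proof of Theorem 3.1

The upper bound is Theorem 2.1. For the lower bound we first allow any integers $1\le j\le m<k=O(m)$. Put
$$h(a)=a\log\frac am-a+m,\qquad\psi(u)=u-1-\log u,\qquad\chi_w(y)=\log(1-w+we^y)-wy .$$
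For $w\in(0,1)$, the function $\chi_w$ is convex and positive away from $0$, and $\chi_w(y)\sim w(1-w)y^2/2$ as $y\to0$.

Write $(k^2)_l=k^2(k^2-1)\cdots(k^2-l+1)$, which is at least $k^{2l}/2$ for $l\le k$. The $k$th binomial term and the Chernoff bound give
$$\frac{m^ke^{-m}}{2\,k!}\le\varepsilon\le e^{-h(k)}.$$
Also $\varepsilon\le P\le2\varepsilon$. Hence $L=h(k)+O(\log m)$.

**Two laws on failing trajectories.** Order the block uniformly at random. Under $Q_1$, its first $k$ components fail, at the order statistics of $k$ uniform times in $[0,1]$. Under $Q_0$, its first $j-1$ components fail and then component $0$ fails, at the order statistics of $j$ uniform times.

The densities of these laws are $k!/(k^2)_k$ and $j!/(k^2)_{j-1}$. On the support of $Q_0$, the nominal density is at least $\varepsilon(m/k^2)^{j-1}e^{-m-1}$. Therefore
$$\mathrm{KL}(Q_1\|\pi_0)\le L+O(\log m),\qquad\mathrm{KL}(Q_0\|\pi_0)\le L+h(j)+O(\log m), \tag{A.2}$$
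the first bound following in the same way from the nominal density bound $(m/k^2)^ke^{-m-1}$.

**No position-free law is close to both.** Let $\Lambda_l^q$ be the total jump rate of $q$ when the first $l$ components of the order are broken. Under $Q_1$, the holding times are independent of the order and have mean $1/(k+1)$. By Jensen's inequality, the mean log-probability that $q$ selects the next component of the order is at most $-\log(k^2-l)$. Hence
$$\mathrm{KL}(Q_1\|q)\ge\log k!+\sum_{l<k}\mathbb E\Big[\frac{\Lambda^q_l}{k+1}-\log\Lambda^q_l\Big]\ge\sum_{l<k}\mathbb E\,\psi\Big(\frac{\Lambda^q_l}{k+1}\Big)-1 .$$
Likewise, bounding the last selection probability by $1$,
$$\mathrm{KL}(Q_0\|q)\ge\sum_{l<j}\mathbb E\,\psi\Big(\frac{\Lambda^q_l}{j+1}\Big)-1 .$$

Let $y=\log\frac{k+1}{j+1}$. The minimum over $\Lambda>0$ of $w\psi(\frac\Lambda{j+1})+(1-w)\psi(\frac\Lambda{k+1})$ is $\chi_w(y)$. Since $\psi\ge0$,
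$$w\,\mathrm{KL}(Q_0\|q)+(1-w)\,\mathrm{KL}(Q_1\|q)\ge j\chi_w(y)-1. \tag{A.3}$$

**End of the proof.** For $Q=Q_0$ or $Q_1$, Jensen's inequality applied to $\int_{\tau\le1}\pi_0^\alpha q^{1-\alpha}$ gives
$$\log R_\alpha(q)\ge(\alpha-1)\,\mathrm{KL}(Q\|q)-\alpha\,[\mathrm{KL}(Q\|\pi_0)-L].$$
Average these two inequalities with weights $w$ and $1-w$. By (A.2) and (A.3), uniformly in $q$,
$$\frac{\log R_\alpha(q)}{\alpha-1}\ge j\chi_w(y)-\frac{\alpha w}{\alpha-1}h(j)-O(\log m). \tag{A.4}$$

For $\mathcal S_m$ take $w=1/(1+\sqrt\alpha)$ and $j=\lfloor m-(\sqrt\alpha-1)(k-m)\rfloor$. Then
$$L\sim\frac{(k-m)^2}{2m},\qquad \frac{jy^2}2\sim\alpha L,\qquad h(j)\sim(\sqrt\alpha-1)^2L .$$
The right side of (A.4) is asymptotic to $\alpha w^2[\sqrt\alpha-(\sqrt\alpha-1)]L=c_\alpha L$. ∎

For the second remark of Section 3, take $k=\lceil\gamma m\rceil$, $j=m$ and $w=1/2$. Then $\nu\sim m$ and $L\sim m(\gamma\log\gamma-\gamma+1)$, while the right side of (A.4) is asymptotic to $m\chi_{1/2}(\log\gamma)$.

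### A.3. Proof of Theorem 3.2

We show that for large $m$, every position-free $q$ has an event $\Gamma(q)\subset\{\tau\le1\}$ with
$$\pi_0(\Gamma(q))\ge\eta P/6,\qquad q(\Gamma(q))\le2e^{-W},\qquad W=(1-3\eta)L/4. \tag{A.5}$$

This suffices. The probability that some trajectory falls in the event $\Gamma$ of its own sampling law is at most $2Ne^{-W}\le2P^{\eta/4}$. Otherwise $\widehat P_N$ equals the estimator in which such trajectories are scored as zero. That estimator has mean at most $(1-\eta/6)P$, and Markov's inequality gives the claim.

**The two scenarios.** Let $j=\lfloor(1-\eta)m\rfloor$. Let $\pi_1$ be the law with all nominal rates multiplied by $k/m$. When the first $j$ jumps occur in the block, let $o$ be the ordered list of their components. Let $\xi$ consist of $o$ and the $j$ holding times.

Let $D_1$ be the event that the system fails by time $1$ through the block. Let $D_0$ be the event that it fails by time $1$ through component $0$, after at least $j$ block failures. For large $m$,
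$$\pi_0(D_i)\ge\eta P/5,\qquad i=0,1. \tag{A.6}$$
Indeed, $\pi_0(D_1)\ge e^{-\varepsilon}\varepsilon$. For $D_0$, with probability $1-o(1)$ the block has $j$ failures by time $1-\eta/2$ and fewer than $k$ by time $1$. Independently, component $0$ fails in $[1-\eta/2,1]$ with probability $(1-o(1))\eta\varepsilon/2$.

For every set $E$ of values of $\xi$,
$$\pi_0(D_i,\ \xi\in E)\le Pe^{O(\log m)}\,\pi_i(\xi\in E). \tag{A.7}$$
For $i=0$, component $0$ must still fail after the $j$th jump, which has conditional probability at most $\varepsilon$. For $i=1$, on $D_1$ we have
$$\frac{d\pi_0}{d\pi_1}\le(m/k)^ke^{(k/m-1)(m+\varepsilon)}\le e^{1-h(k)}.$$

**Each order misses one scenario.** In terms of densities of $\xi$, set
$$E_i=\{\xi:q(\xi)\le e^{-W}\pi_i(\xi)\},\qquad\Gamma(q)=(D_0\cup D_1)\cap\{\xi\in E_0\cup E_1\}.$$
Then $q(\Gamma(q))\le2e^{-W}$.

Given $o$, the holding times are independent exponentials under each of the three laws, and $\pi_1(o)=\pi_0(o)$. Let $y_l$ be the logarithm of the ratio of the $l$th total rate under $q$ to the nominal one, and let $x=\log(k/m)$. Outside $E_i$ we have $1\le(e^Wq/\pi_i)^\eta$. Integrating over the holding times gives
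$$\pi_i(o,\ \xi\notin E_i)\le e^{\eta W}q(o)^\eta\pi_0(o)^{1-\eta}\exp\Big(-\sum_{l<j}\chi_\eta(y_l-ix)\Big).$$

The minimum of $\chi_\eta(y)+\chi_\eta(y-x)$ is attained in $[0,x]$, so it is asymptotic to $\eta(1-\eta)x^2/4$. Also $jx^2\sim2(1-\eta)L$. For each $o$ there is thus an index $i(o)$ for which the sum in the exponent is at least $(1-o(1))\eta(1-\eta)^2L/4$, uniformly in $o$ and $q$. By Hölder's inequality $\sum_oq(o)^\eta\pi_0(o)^{1-\eta}\le1$, so
$$\sum_o\pi_{i(o)}\big(o,\ \xi\notin E_{i(o)}\big)\le e^{-\eta^2L/4+o(L)}. \tag{A.8}$$

By symmetry, $o$ is uniform under $\pi_0$ given $D_0$, and also given $D_1$. Hence (A.6) gives $\sum_o\pi_0(D_{i(o)},o)\ge\eta P/5$. By (A.7) and (A.8), only $o(P)$ of this mass lies outside $\Gamma(q)$. This proves (A.5). ∎

### A.4. Proof of Theorem 4.1

In both parts $y\to\infty$, and $c$ denotes positive constants.

**One component.** Let $m=\lceil y^2\rceil$, $\lambda=2m$, $x=1/(2m)$ and $\mu=y/x$. Then $(1-e^{-m})e^{-y}\le P\le2me^{-y}$, so $L\sim y$.

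Define a law $Q$ on trajectories with $m$ working periods and $m$ outages. The working periods are the first $m$ spacings of $m$ uniform points in $[0,1/2]$. The first $m-1$ outages are independent exponentials of rate $\mu$, conditioned to be shorter than $x$. The last outage reaches length $x$. Under $Q$ the system fails by time $1/2+mx=1$, and
$$\frac{dQ}{d\pi_0}\le\frac{m!\,e^m}{m^m}\,\frac{e^y}{(1-e^{-y})^m}=O(\sqrt m\,e^y).$$

The total working time $T_0$ and the total downtime $T_1$ satisfy
$$\lambda\,\mathbb E_QT_0=\frac{m^2}{m+1},\qquad\mu\,\mathbb E_QT_1=m-1+y-o(1).$$
A position-free $q$ has rates $(u\lambda,v\mu)$ for some $u,v>0$, so
$$\mathbb E_Q\log\frac{dq}{d\pi_0}=m\log u-(u-1)\lambda\mathbb E_QT_0+(m-1)\log v-(v-1)\mu\mathbb E_QT_1 .$$
The maximum over $u$ and $v$ is
$$m\,\psi\Big(\frac m{m+1}\Big)+(m-1)\,\psi\Big(1+\frac{y-o(1)}{m-1}\Big)=O(1).$$
By Jensen's inequality,
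$$\mathbb E_qY^2\ge\exp\Big(-\mathrm{KL}(Q\|\pi_0)-\mathbb E_Q\log\frac{dq}{d\pi_0}\Big)\ge\frac{c\,e^{-y}}{\sqrt m}\ge\frac{cP}{L^3}.$$

**Two components in series.** Let $\varepsilon=e^{-y}$, $(\lambda_1,\mu_1)=(\varepsilon,1)$ and $(\lambda_2,\mu_2)=(1/y,8y)$.

The downtime of component $2$ is dominated by a sum $T$ of a Poisson$(\lambda_2)$ number of exponentials of rate $\mu_2$. As $\mathbb Ee^{\mu_2T/2}=e^{\lambda_2}$, we have $\mathbb P(T\ge1/2)\le e^{\lambda_2-2y}\le\varepsilon$. Hence $P\le2\varepsilon$.

Given $U$, put $v_i=U(\{i\})/U(\emptyset)$. Consider two events in which the first jump is a failure of component $1$, at a time $t\in[1/4,1/2]$. Write $t_*=t+1/2$.

- In $F_1$, no other jump occurs before $t_*$.
- In $F_2$, component $2$ fails in $(t_*-2/\mu_2,\,t_*-1/\mu_2)$, component $1$ is repaired in $(t_*-1/\mu_2,\,t_*)$, and no other jump occurs before $t_*$.

On $F_i$ we have $\tau=t_*$ for either kind of grace period, and $B_\tau=\{i\}$. The integral of the nominal total jump rate up to $\tau$ is at most $4$. Thus $\pi_0(F_1)\ge c\varepsilon$ and $\pi_0(F_2)\ge c\varepsilon/y^3$. In particular $L\sim y$.

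By (1.1) and the inequality $e^z\ge z$,
$$Y\ge\frac{e^{-4}}{v_1}\,e^{(\varepsilon v_1+v_2/y)/4}\ge c\,\varepsilon\,e^{v_2/(4y)}\ \text{ on }F_1,\qquad Y\ge\frac{e^{-4}}{v_2}\ \text{ on }F_2 .$$
Therefore
$$\mathbb E_{q_U}Y^2=\mathbb E_{\pi_0}Y\ge c\,\varepsilon^2e^{v_2/(4y)}+\frac{c\,\varepsilon}{y^3v_2}.$$
If $v_2\ge4y^2$, the first term is at least $c\varepsilon$. Otherwise the second is at least $c\varepsilon/y^5$. In both cases $R_2(q_U)\ge c/(PL^5)$. ∎
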